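\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ee}{\mathrm e}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Conductance Noise, Harmonic Evidence and the Liouville Property
on Networks of Unbounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A harmonic prediction depends on conductances that are known only
approximately. Guha (2026) bounds the resulting change of a hitting law,
but the bound weakens with every free vertex and says nothing about a
network that keeps growing. We determine which errors admit a bound that
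ignores the size of the network. Our test is the Liouville property,
which decides whether labels placed arbitrarily far away can still
distinguish two queries.

Let $\eta_1\geq\eta_2\geq\cdots$ bound the errors in the logarithms of
the conductances. The Liouville property is preserved on every network
exactly when $\sum\eta_n^3<\infty$. For independent Gaussian errors at
these scales the exact condition is $\sum\eta_n^6<\infty$. When the
conductances are bounded above and below, it is $\sum\eta_n^2/n<\infty$
for both kinds of error. Independence then gains nothing, because a graph
of degree four can use the noise as an error-correcting code. Each
condition comes with a bound on finite networks, and we construct a
counterexample for every sequence that violates it.
\end{abstract}

\section{Introduction}
A network predicts a value by sending a random walk from the query to
the labels. When the conductances come from measured geometry, each of
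them carries an error. A single error has little effect. As observations
accumulate the errors become numerous, and their joint effect can
determine the answer.

\citet[Section~7.4]{guha} studies this effect for the energies of a
random cut forest. Suppose every log-conductance changes by at most
$\bar\eta$. His bound in the energy norm is sharp and independent of the
number $m$ of free vertices. For the first-hit law $p$, his Corollary~5
gives
\begin{equation}
 \TV(p,p')\leq\tanh(m\bar\eta/2),\label{eq:guha}
\end{equation}
and the same factor controls route lengths conditioned on a color.
Entrywise bounds for Markov chains have a similar linear dependence on
the number of states \citep{ocinneide}, or use sensitivities specific to
the chain \citep{thiede}. We ask how far \eqref{eq:guha} can be improved
when $m$ may not appear at all.

Such a bound passes to infinite networks, where it has a qualitative
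consequence. An infinite network is \emph{Liouville} if its bounded
harmonic functions are constant. Equivalently, the predictions at any
two queries merge as the labels recede, whatever the labels are.
\citet{tlyons} showed that bounded relative errors can change this
property. Further examples are due to \citet{benjamini} and \citet{bs}.
For elliptic operators on smooth domains, a square-Dini condition governs
the absolute continuity of harmonic measure \citep{fjk}. We know of no
earlier sharp summability criterion that holds on arbitrary networks.

\paragraph{Main Results}
The table gives the necessary and sufficient condition for errors of
sizes $\eta_1\geq\eta_2\geq\cdots$ to preserve both the Liouville
property and its failure (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
Networks & Deterministic errors & Independent Gaussian errors\\
\midrule
Arbitrary conductances & $\sum\eta_n^3<\infty$ & $\sum\eta_n^6<\infty$\\
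Bounded above and below & $\sum\eta_n^2/n<\infty$ & $\sum\eta_n^2/n<\infty$\\
\bottomrule
\end{tabular}
\end{center}
\begin{description}
\item{Response of a hitting probability (Section~\ref{sec:response}).}
An event of probability $a$ satisfies
$\sum_e|\partial\log a/\partial\log c_e|^{3/2}\leq2^{3/2}\log(1/a)$
on every network (Theorem~\ref{thm:gradient}). Guha's color-conditioned
bound, which allows arbitrarily rare colors, cannot be improved
(Proposition~\ref{prop:comb}).

\item{Stability without size (Section~\ref{sec:stability}).}
Each series in the table controls the total variation between hitting
laws on finite networks (Theorem~\ref{thm:finite}). This proves
sufficiency.

\item{Accumulated bias (Section~\ref{sec:switch}).}
Any sequence violating a condition in the first row can erase all
nonconstant bounded harmonic functions (Theorem~\ref{thm:erase}).

\item{Noise as a code (Section~\ref{sec:code}).}
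Any sequence violating the condition in the second row can create such
functions on a graph of degree four with unit conductances
(Theorem~\ref{thm:create}).
\end{description}

\paragraph{Methods and Organization}
Section~\ref{sec:response} follows the distribution of the prediction
across the level sets of the Green's function. We measure it in two
ways, adapting the pairing of second moment and spread with which
\citet{overhang} proved a cubic lower bound for mass movement. A
threshold exponent $1/3$ also occurs in the coin problem for branching
programs \citep{bgz}. Section~\ref{sec:switch} uses greedy splitting of
mass, as in \citet{fpr}. Section~\ref{sec:code} combines the singularity
argument of \citet{kakutani} with the random coding idea of
\citet{shannon}. Standard facts about currents and energies are taken
from \citet{lp}. Like \eqref{eq:guha}, our statements concern general
networks. We do not claim that a random cut forest produces the examples.

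\section{Response of a Hitting Probability}
\label{sec:response}
We first record what spanning forests say about one edge at a time, and
show that this is all that can be said after arbitrary conditioning. We
then bound the responses of all edges together.

\subsection{Profiles and Spanning Forests}
A \emph{network} is a connected, locally finite graph with conductances
$c_e>0$. Parallel edges are allowed. Logarithms are natural.

\begin{definition}[Error profiles]
A \emph{profile} is a nonincreasing sequence $\eta=(\eta_n)$ in $[0,1]$.
A perturbation with profile $\eta$ is $c'_e=c_e\exp(\xi_e)$, where $\xi$
vanishes outside a list of distinct edges $e_1,e_2,\ldots$. It is
\emph{deterministic} if $|\xi_{e_n}|\leq\eta_n$. It is \emph{Gaussian} if
the $\xi_{e_n}$ are independent centered normal variables with standard
deviations at most $\eta_n$. Besides the usual norms $\|\eta\|_r$, we use
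$\|\eta\|_*^2=\sum_n\eta_n^2/n$.
\end{definition}

Until Section~\ref{sec:infinite} the network is finite, with a nonempty
boundary $A$ and a query $q\notin A$. Write $p$ for the law of the first
boundary vertex reached from $q$, and $\partial_e=\partial/\partial\log c_e$.

Consider the spanning forests with exactly one boundary vertex in each
tree, weighted by the product of their conductances. For $Z\subseteq A$,
let $\mathcal F(Z)$ be the total weight of those that join $q$ to $Z$.
The forest formula states that $p(Z)=\mathcal F(Z)/\mathcal F(A)$
\citep{pitman}. Both polynomials are affine in $c_e$ with nonnegative
coefficients. Thus $\pi_e=\partial_e\log\mathcal F(A)$ lies in $[0,1]$,
and for $p(Z)>0$ differentiation gives
\begin{equation}
 |\partial_e\log p(Z)|\leq1,\qquad
 \partial_e^2p(Z)=(1-2\pi_e)\,\partial_ep(Z).\label{eq:oneedge}
\end{equation}

\begin{proposition}[The conditioned bound is sharp]
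\label{prop:comb}
For every $m\geq1$ and $\bar\eta>0$, there are trees with $m$ free
vertices on which errors of size $\bar\eta$ move a color-conditioned
hitting probability by an amount arbitrarily close to $\tanh(m\bar\eta/2)$.
\end{proposition}
\begin{proof}
Take a path $q=v_1,\ldots,v_m,z_1$ of unit conductances. Join each of
$v_2,\ldots,v_m$ to its own uncolored boundary vertex with conductance
$M$. Join $q$ to $z_0$ with conductance $\ee^{m\bar\eta}M^{1-m}$. The
colored boundary vertices are $z_0,z_1$. Then $\mathcal F(z_1)=1$ and
$\mathcal F(z_0)\to\ee^{m\bar\eta}$ as $M\to\infty$. Multiply the path
conductances by $\ee^{\bar\eta}$ and all others by $\ee^{-\bar\eta}$.
The limiting odds of $z_1$ against $z_0$ change from $\ee^{-m\bar\eta}$
to $\ee^{m\bar\eta}$.
\end{proof}
Giving the two routes lengths $0$ and $B$ shows that the term
$B\tanh(m\bar\eta/2)$ in Guha's bound on route moments is optimal.

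\subsection{Currents across a Level}
Fix $Z\subseteq A$ with $a=p(Z)>0$, and put $\ell=\log(1/a)$. Let $u_v$
be the probability of exiting in $Z$ from $v$. Let $G$ be the potential
of a unit current injected at $q$ with $A$ grounded. Its maximum is
$G_q$, and $u_v>0$ wherever $G_v>0$. Orient each edge that carries current
as $e=(v,w)$ with $G_v>G_w$, and put
\[
 i_e=c_e(G_v-G_w),\qquad j_e=c_e(u_w-u_v).
\]
Differentiating the harmonic equations gives
\begin{equation}
 \partial_ea=i_e(u_w-u_v).\label{eq:derivative}
\end{equation}
Edges without current have derivative zero and are omitted from the sums
below.

For a level $t\in(0,G_q)$ that is not a value of $G$, let $E_t$ be the
set of edges leaving $D_t=\{G>t\}$. They carry total current one.
Interpolate $u$ on these edges and form a probability measure:
\[
 x_e(t)=u_v+(u_w-u_v)\frac{G_v-t}{G_v-G_w},\qquad
 \mu_t=\sum_{e\in E_t}i_e\,\delta_{x_e(t)}.
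\]
Note that $i_ex_e'(t)=-j_e$. Current is conserved at each free vertex
other than $q$, so $\mu_t$ extends weakly continuously to $[0,G_q]$.
It equals $\delta_a$ at $t=G_q$ and $a\delta_1+(1-a)\delta_0$ at $t=0$.

Let $\psi$ be nondecreasing on $(0,\infty)$. Multiply the harmonic
equation at $v$ by $\psi(u_v)$ and sum over $D_t$. This gives
\[
 \sum_{e=(v,w)\in E_t}j_e\psi(u_v)
 =\sum_{\{v,v'\}\subseteq D_t}c_{vv'}(u_v-u_{v'})
       \bigl(\psi(u_v)-\psi(u_{v'})\bigr)\geq0.
\]
Consequently
\begin{equation}
 \sum_{e\in E_t}j_e\psi(x_e)\geq
 \sum_{e=(v,w)\in E_t}j_e\bigl(\psi(x_e)-\psi(u_v)\bigr),
 \label{eq:positive}
\end{equation}
and every term on the right is nonnegative. Constant $\psi$ gives
$\sum_{E_t}j_e=0$, so $\mu_t$ has mean $a$ at every level.

\begin{lemma}[Entropy and spread]
\label{lem:two}
With the sums taken over the oriented edges $e=(v,w)$,
\begin{equation}
 \sum_ec_eG_v\frac{(u_w-u_v)^2}{u_v+u_w}\leq2a\ell,\qquad
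 \sum_ei_e^2\,|u_w^2-u_v^2|\leq4a^2\ell.\label{eq:two}
\end{equation}
\end{lemma}
\begin{proof}
Green's identity for $u\log u$, together with the harmonicity of $u$,
gives
\[
 a\ell=\sum_{v:G_v>0}G_v\sum_wc_{vw}
       \Bigl(u_w\log\frac{u_w}{u_v}-u_w+u_v\Bigr).
\]
By Taylor's theorem the bracket is at least
$(u_w-u_v)^2/[2(u_v+u_w)]$. This proves the first inequality.

For the second, put
$M(t)=\sum_{e,f\in E_t}i_ei_f\min(x_e,x_f)^2$. It is continuous and
equals $a^2$ at both ends of $[0,G_q]$. Let $H(s)$ be $0$, $1/2$, or $1$
according as $s$ is negative, zero, or positive. Two affine functions
either coincide or meet at most once. Hence, for all but finitely many $t$,
\[
 -\tfrac14M'(t)=\sum_{e,f}i_fj_e\,x_eH(x_f-x_e)
 =\sum_ej_e\beta_t(x_e)-\sum_fi_fx_f\sum_ej_eH(x_e-x_f),
\]
where $\beta_t(x)=\int\min(x,y)\,d\mu_t(y)$. The second equality uses
$xH(y-x)=\min(x,y)-yH(x-y)$.

Markov's inequality bounds the slope of $\beta_t$ at $x$ by $a/x$. So
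$a\log x-\beta_t(x)$ is nondecreasing, and \eqref{eq:positive} gives
$\sum_ej_e\beta_t(x_e)\leq a\sum_ej_e\log x_e$. Next apply
\eqref{eq:positive} to $H(\,\cdot-x_f)$ and keep only the term $e=f$ on
the right. This gives $\sum_ej_eH(x_e-x_f)\geq|j_f|/2$. Therefore
\[
 \tfrac12\sum_{f\in E_t}i_fx_f|j_f|
 \leq a\sum_{e\in E_t}j_e\log x_e+\tfrac14M'(t).
\]
Integrate over $t$. The left side becomes
$\frac14\sum_ei_e^2|u_w^2-u_v^2|$. The sum on the right is minus the
derivative of $\int x\log x\,d\mu_t$, so it integrates to $a\ell$.
The term $M'$ integrates to zero.
\end{proof}

\begin{theorem}[Response of a rare event]
\label{thm:gradient}
On every finite network,
\begin{equation}
 \sum_e|\partial_e\log a|^{3/2}\leq2^{3/2}\log(1/a).\label{eq:gradient}
\end{equation}
In particular $\sum_e|s_e\,\partial_ea|\leq\|s\|_3$ for every vector $s$.
\end{theorem}
\begin{proof}
Since $i_e\leq c_eG_v$, the product of the two summands in \eqref{eq:two}
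is at least $|\partial_ea|^3$. Cauchy--Schwarz gives
$\sum_e|\partial_ea|^{3/2}\leq(8a^3\ell^2)^{1/2}$, which is
\eqref{eq:gradient}. The last claim follows from H\"older's inequality
and $2\ee^{-\ell}\ell^{2/3}\leq1$.
\end{proof}

\paragraph{Comparable conductances.}
A small set of edges with moderate conductances can matter only on a
limited range of levels. This gives a second bound.

\begin{lemma}[Response on a limited range of levels]
\label{lem:range}
For distinct edges $e_1,\ldots,e_N$, put
$K_n=\sum_{k\leq n}(c_{e_k}+1/c_{e_k})$. If
$s_1\geq\cdots\geq s_N\geq s_{N+1}=0$, then
\[
 \sum_ns_n|\partial_{e_n}a|\leq3S,\qquad
 S^2=\sum_n(s_n^2-s_{n+1}^2)\log K_n.
\]
\end{lemma}
\begin{proof}
For $e=(v,w)$ put
\[
 \rho_e=\frac{i_e(u_v+u_w)(G_v-G_w)}{2aG_v}
       =\int_{G_w}^{G_v}\frac{i_ex_e(t)}{aG_v}\,dt,
\]
and put $\rho_e=0$ if $e$ carries no current. By \eqref{eq:derivative},
Cauchy--Schwarz, and the first part of \eqref{eq:two}, the sum to be
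bounded is at most $2a(\ell\sum_ns_n^2\rho_{e_n})^{1/2}$.

Add the integrands for $e_1,\ldots,e_n$. The total is at most $K_n/a$,
since $i_e\leq c_eG_v$. It is also at most $1/t$, since
$\sum_{E_t}i_ex_e=a$. Thus levels below $a/K_n$ contribute at most one,
and levels between $a/K_n$ and $K_n$ contribute at most $\ell+2\log K_n$.
Above $K_n$, an edge has integrand at most $1/K_n$ on an interval of
length at most $i_e/c_e\leq1/c_e$. These levels also contribute at most
one. As $K_n\geq2$,
\[
 \sum_{k\leq n}\rho_{e_k}\leq\ell+5\log K_n\leq(2\ell+5)\log K_n.
\]
Summation by parts gives $\sum_ns_n^2\rho_{e_n}\leq(2\ell+5)S^2$.
Finally, $2\ee^{-\ell}\sqrt{\ell(2\ell+5)}\leq3$.
\end{proof}

For example, take Guha's complete affinity graph on $n$ observations,
with root range $R$ and bandwidth $h$. Its conductances lie in
$[\ee^{-R/h},1]$. Integrating the lemma replaces the right side of
\eqref{eq:guha} by $3\bar\eta\sqrt{2\log n+R/h+\bar\eta}$.

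\section{Stability without Size}
\label{sec:stability}
For deterministic errors, it suffices to integrate the preceding bounds.
Centered noise has no mean effect at first order, but the event on which
two hitting laws differ may depend on the noise. We control this by the
information that the exit point carries about the edges, and then pass
to infinite networks.

\subsection{Finite Networks}
Let $I_e=\sum_z(\partial_ep(z))^2/p(z)$ be the Fisher information of the
exit point about edge $e$. Sums over $z$ run over the support of $p$,
which does not depend on the conductances.

\begin{lemma}[Information about a set of edges]
\label{lem:fisher}
Any $n$ distinct edges satisfy $\sum_{k\leq n}I_{e_k}\leq2^{3/2}\log(2n+1)$.
Consequently $\sum_n\eta_n^2I_{e_n}\leq4\|\eta\|_*^2$ for every profile.
\end{lemma}
\begin{proof}
Let $U$ consist of $q$ and the endpoints of the $n$ edges. Eliminate the
free vertices outside $U$ by a Schur complement. This preserves $p$,
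retains the $n$ edges, and adds edges whose conductances do not depend on
theirs. For each free $y\in U$, replace its edges to $A\setminus U$ by
one edge of the same total conductance to a new boundary vertex $y^*$.

The new hitting law $\tilde p$ has at most $2n+1$ atoms. The law $p$ is
recovered by distributing each atom $y^*$ in proportions that do not
depend on the $n$ conductances. By Cauchy--Schwarz, this cannot increase
Fisher information. Equations \eqref{eq:oneedge} and \eqref{eq:gradient}
now give
\[
 \sum_{k\leq n}I_{e_k}
 \leq\sum_y\tilde p(y)\sum_{k\leq n}|\partial_{e_k}\log\tilde p(y)|^{3/2}
 \leq2^{3/2}\sum_y\tilde p(y)\log\frac1{\tilde p(y)}
 \leq2^{3/2}\log(2n+1).
\]
The last expression is at most $4\sum_{k\leq n}1/k$. Summation by parts
proves the second claim.
\end{proof}

\begin{theorem}[Hitting laws under a profile]
\label{thm:finite}
Let $p'$ be the hitting law after a perturbation with profile $\eta$.
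\begin{enumerate}
\item[(i)] For deterministic errors, $\TV(p,p')\leq\|\eta\|_3$.
\item[(ii)] For Gaussian errors, $\E\TV(p,p')\leq\sqrt5\,\|\eta\|_6$.
\item[(iii)] If $c_e\in[1/\kappa,\kappa]$ on the listed edges and
$b=2+\log\kappa$, then $\E\TV(p,p')\leq3\sqrt b\,\|\eta\|_*$ for both
kinds of error.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows by integrating Theorem~\ref{thm:gradient} along
$c_e\exp(t\xi_e)$, $0\leq t\leq1$. Under the assumption of (iii), both
kinds of error give $\E K_n\leq2\ee\kappa n$ along this path. Jensen's
inequality bounds the quantity in Lemma~\ref{lem:range} by
\begin{equation}
 \E S^2\leq s_1^2\log(2\ee\kappa)+\sum_{n\geq2}s_n^2\log\frac n{n-1}
 \leq b\|s\|_*^2.\label{eq:S}
\end{equation}
Taking $s_n=\eta_n$ on the listed edges proves (iii) for deterministic
errors.

For Gaussian errors with standard deviations $\sigma_e$, write $p_\xi$
for the perturbed law and put
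\[
 \Phi(\xi)=\sum_zf_z(p_\xi(z)),\qquad f_z(x)=\frac{(x-p(z))^2}{x+p(z)}.
\]
Cauchy--Schwarz gives $\TV(p,p_\xi)^2\leq\Phi(\xi)/2$. Direct
differentiation gives $-3\leq f_z'\leq1$ and $0\leq f_z''(x)\leq2/x$.
By \eqref{eq:oneedge}, $\partial_e\Phi$ and $\partial_e^2\Phi$ are
bounded, so It\^o's formula yields
\[
 \E\Phi(\xi)=\frac12\int_0^1\E\sum_e\sigma_e^2\,
             \partial_e^2\Phi(\sqrt t\,\xi)\,dt.
\]
Use the second identity of \eqref{eq:oneedge}. The signed measure
$\sum_e\sigma_e^2(1-2\pi_e)\partial_ep_\xi$ has total mass zero, and the
values $f_z'$ lie in an interval of length four. Hence, at every point,
\[
 \sum_e\sigma_e^2\partial_e^2\Phi
 \leq4\max_Z\sum_e\sigma_e^2|\partial_ep_\xi(Z)|+2\sum_e\sigma_e^2I_e.
\]
The last term is at most $8\|\eta\|_*^2$ by Lemma~\ref{lem:fisher}.
The maximum is at most $\|\eta\|_6^2$ by Theorem~\ref{thm:gradient}.
H\"older's inequality gives $\|\eta\|_*^2\leq2\|\eta\|_6^2$. Thus
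$\E\Phi\leq10\|\eta\|_6^2$, proving (ii).

For (iii), apply Lemma~\ref{lem:range} and \eqref{eq:S} with
$s_n=\eta_n^2$. The maximum has expectation at most
$3\sqrt b\,\eta_1\|\eta\|_*\leq3\sqrt b\,\|\eta\|_*^2$. Therefore
$\E\TV^2\leq(3\sqrt b+2)\|\eta\|_*^2\leq9b\|\eta\|_*^2$.
\end{proof}

\subsection{Labels at Infinity}
\label{sec:infinite}
On an infinite network, let $p_{x,n}$ be the law of the first vertex
outside the ball of radius $n$ about a fixed root, for the walk from $x$.
By the strong Markov property, $\TV(p_{x,n},p_{y,n})$ is nonincreasing
in $n$. Denote its limit by $d_c(x,y)$.

\begin{lemma}[A zero--one alternative]
\label{lem:alternative}
The supremum of $d_c$ is zero if $c$ is Liouville and one otherwise.
Changing finitely many conductances does not change it.
\end{lemma}
\begin{proof}
The value $d_c(x,y)$ is the supremum of $h(x)-h(y)$ over harmonic
functions $h$ with values in $[0,1]$. One inequality is optional stopping.
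For the other, choose an optimal exit event for each $n$ and take a
pointwise subsequential limit of its hitting probabilities. A nonconstant
bounded harmonic function can be rescaled to have infimum zero and
supremum one, which proves the alternative. By \eqref{eq:oneedge}, a
finite perturbation changes $\sum_z\min(p_{x,n}(z),p_{y,n}(z))$, and hence
$1-d_c(x,y)$, by a factor of at most $\exp\|\xi\|_1$.
\end{proof}

A profile is \emph{safe} for a class of infinite networks and a kind of
error if, for every $c$ in the class and every such perturbation, almost
surely $c$ and $c'$ are both Liouville or both not Liouville.

\begin{theorem}[Exact thresholds]
\label{thm:main}
For the class of all infinite networks, a profile is safe for
deterministic errors if and only if $\|\eta\|_3<\infty$, and for Gaussian
errors if and only if $\|\eta\|_6<\infty$. For the class with conductances
bounded away from zero and infinity, it is safe for either kind of error
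if and only if $\|\eta\|_*<\infty$.
\end{theorem}
\begin{proof}
Necessity is proved in Theorems~\ref{thm:erase} and~\ref{thm:create}.
For sufficiency, let $c^{(k)}$ include only the first $k$ errors. By
Lemma~\ref{lem:alternative} it is Liouville exactly when $c$ is. The
remaining errors have profile $(\eta_{k+n})_{n\geq1}$. The corresponding
bound $\varepsilon_k$ of Theorem~\ref{thm:finite} tends to zero by
dominated convergence. Conditionally on the first $k$ errors,
\[
 \E|d_{c'}(x,y)-d_{c^{(k)}}(x,y)|\leq2\varepsilon_k
 \qquad\text{for all }x,y.
\]
If $c$ is Liouville, it follows that $\E d_{c'}(x,y)=0$ for each of the
countably many pairs. Otherwise choose $x,y$, depending on the first $k$
errors, with $d_{c^{(k)}}(x,y)\geq1/2$. Then $c'$ is Liouville with
probability at most $4\varepsilon_k$. Let $k\to\infty$.
\end{proof}

\section{Accumulated Bias}
\label{sec:switch}
Rapidly increasing conductances let a network imitate a directed acyclic
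chain. We first build a finite chain that turns many small biases into a
reversal of its answer. We then join infinitely many of these chains.

\begin{lemma}[A switch]
\label{lem:switch}
Let $\beta$ be a profile with $\sum\beta_n^3=\infty$, and let
$\varepsilon\leq1/4$ be a power of two. There is a finite acyclic chain
with one entry and two exits whose only random transitions are coins
$1,\ldots,N$, each placed at one state. With fair coins, the upper exit has
probability at most $\varepsilon$. With suitable log-odds
$\theta_n\in[0,\beta_n]$, it has probability at least $1-2\varepsilon$.
\end{lemma}
\begin{proof}
Put $\phi(x)=(1-\ee^{-\lambda x})/(1-\ee^{-\lambda})$, with $\lambda$ so
large that $\phi(\varepsilon)\geq1-\varepsilon$. Let $\delta_n$ be the
largest power of two not exceeding $\min(\varepsilon,\beta_n/\lambda)$,
and put $\theta_n=\lambda\delta_n$. The $\delta_n$ are nonincreasing and
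$\sum\delta_n^3=\infty$.

Start at $X_0=\varepsilon$. Inductively, $X_{n-1}$ lies in the grid
$\delta_n\mathbb Z\cap[0,1]$. Choose the interior grid point that has the
largest probability under the biased coins. At that point, toss coin $n$
and move up or down by $\delta_n$. At every other point, stay.

While the biased process is interior with probability exceeding
$\varepsilon$, the chosen point has probability at least
$\varepsilon\delta_n$. The mean then rises by at least
$\varepsilon\delta_n^2\tanh(\theta_n/2)\geq\varepsilon\lambda\delta_n^3/3$.
The mean cannot exceed one, so at some first time $N$ the interior
probability is at most $\varepsilon$.

The states of the chain are the reachable pairs $(n,X_n)$, $n\leq N$.
Take the upper exit exactly when $X_N=1$. With fair coins, $X_n$ is a
martingale, so this has probability at most $\varepsilon$. With biased
coins, $\phi(X_n)$ is a martingale, so it has probability at least
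$\phi(\varepsilon)-\varepsilon$.
\end{proof}

\paragraph{Biasing a coin through one edge.}
Give the coin's state a \emph{marked} edge of weight $1$ to the upper
outcome, and an edge of weight $2$ to an auxiliary state. From the
auxiliary state, use weights $1$ and $3$ to the upper and lower outcomes.
An error $\xi$ on the marked edge makes the upper probability
\[
 \psi(\xi)=1-\frac3{2(\ee^\xi+2)},\qquad
 \psi(0)=\tfrac12,\quad\psi'(0)=\tfrac16,\quad\psi''(0)=\tfrac1{18}.
\]
A centered Gaussian error of standard deviation $\sigma$ gives
$\E\psi(\xi)=1/2+\sigma^2/36+O(\sigma^4)$. By continuity there is an
absolute $\gamma\in(0,1)$ with the following property. Every log-odds in
$[0,\gamma\eta_n]$ is attained by a deterministic error of size at most
$\eta_n$. Every log-odds in $[0,\gamma\eta_n^2]$ is attained by the averaged
coin for some $\sigma\leq\eta_n$. An acyclic chain uses each coin at most
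once. Averaging its path law over independent errors therefore gives
exactly the chain with averaged coins.

\begin{theorem}[Errors that erase evidence]
\label{thm:erase}
If $\|\eta\|_3=\infty$, some network that is not Liouville becomes
Liouville under a deterministic perturbation with profile $\eta$. If
$\|\eta\|_6=\infty$, the same holds almost surely for a Gaussian
perturbation.
\end{theorem}
\begin{proof}
Put $\beta_n=\gamma\eta_n$ in the first case and $\beta_n=\gamma\eta_n^2$
in the second. Build switches $k=1,2,\ldots$ with
$\varepsilon=2^{-k-1}$ from consecutive disjoint blocks of coins. Add a
directed ray $b_1\to b_2\to\cdots$. The upper exit of switch $k$ leads to
$b_k$, and its lower exit leads to the entry $a_{k+1}$ of the next switch.
Deterministic transitions have weight one.

With fair coins, the chain from $a_k$ reaches the ray with probability
at most $2^{-k}$. After the perturbation, and averaging in the Gaussian
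case, each switch sends the chain to the ray with probability at least
$1/2$. Thus, for almost every realization of the errors, the perturbed
chain reaches the ray almost surely from every state.

Number the states $1,2,\ldots$ so that all transitions increase the
number. Forget the directions, and give an edge leaving $v$ a conductance
equal to $M_v$ times its weight. Choose $M_v$ inductively so that the
edges entering $v$ have total conductance at most $2^{-v}M_v$. Every
state has an unmarked outgoing edge of weight at least one. Hence the
probability $r_v$ of a backward step at $v$ is at most $2^{-v}$ under $c$,
and has expectation at most $\ee\,2^{-v}$ under $c'$. In both networks
$\sum_vr_v<\infty$ almost surely. The walk from $v$ can be coupled to
agree forever with the corresponding directed chain, except with
probability at most $\sum_{w\geq v}r_w$.

Let $\mathcal E$ be the event that the walk eventually moves forward
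along the ray at every step. Its probability is a harmonic function of
the starting point. Under $c$ it tends to zero along the $a_k$ and to one
along the $b_k$, so $c$ is not Liouville. Under $c'$ it tends to one as
$v\to\infty$. The walk leaves every finite set, so $\mathcal E$ is almost
sure from every start. If $h$ is bounded and $c'$-harmonic, martingale
convergence shows that $\lim_kh(b_k)$ exists and equals every value of $h$.
\end{proof}

\section{Noise as a Code}
\label{sec:code}
In the preceding construction, noise acts through its mean effect, which
is of second order. Here we use its fluctuations. The graph repeatedly
writes a new binary word and erases the old one. With equal conductances,
the new word reveals nothing about the old. With noise, each old word
favors its own small set of new words and can be recovered from them.

\subsection{Current in a Noisy Tree}
An error \emph{of scale} $\theta\in(0,1]$ will be either centered normal
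with standard deviation $\theta$, or uniform on $[-\theta,\theta]$. In
both cases $\ee^{-\xi}$ has mean at most $\sqrt\ee$ and density at most
$3/(2\theta)$.

Fix scales $\theta_k$ with $\sum\theta_k^2=\infty$. In a binary tree of
depth $n>m$ with unit conductances, give each edge at depth $k\leq m$ an
independent error of scale $\theta_k$. Let $\nu$ be the law of the first
$m$ bits of the first leaf reached from the root. It is the distribution
at depth $m$ of the unit current to the grounded leaves.

\begin{lemma}[Independent trees can be distinguished]
\label{lem:distinguish}
If $\nu$ and $\tilde\nu$ come from independent copies of this tree, then
$\E\,\nu\{w:\tilde\nu(w)\geq\nu(w)\}\to0$ as $m\to\infty$, uniformly in
$n>m$.
\end{lemma}
\begin{proof}
Let $W$ be an independent uniform word of length $m$. Let $p_k$ be the
share of the current that follows $W$ at its $k$th fork, so that
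$2^m\nu(W)=\prod_k2p_k$. Put $Q=\sum_{k\leq m}(p_k-1/2)^2$.

If $r,r'$ are the resistances of the two branches at that fork, then
$|p_k-1/2|=|r-r'|/[2(r+r')]$. Thomson's principle, applied to the evenly
divided flow, gives $\E(r+r')\leq4\sqrt\ee<7$. Also $r=\ee^{-\xi}+R$,
where the error $\xi$ on the first edge is independent of $(R,r')$.
Thus $\Prob(|r-r'|\leq\alpha\theta_k)\leq3\alpha$ for every $\alpha>0$,
and
\[
 \Prob\bigl(|p_k-\tfrac12|<\alpha^2\theta_k/2\bigr)\leq10\alpha.
\]
By Markov's inequality, with probability at least $1-20\alpha$ these
exceptional forks carry at most half of $\sum_{k\leq m}\theta_k^2$.
Then $Q\geq\alpha^4\sum_{k\leq m}\theta_k^2/8$. As $\alpha$ is arbitrary,
$Q\to\infty$ in probability, uniformly in $n$.

For fixed errors, average over the bits of $W$ from last to first, using
\[
 \tfrac12\bigl(\sqrt{2p}+\sqrt{2(1-p)}\bigr)\leq\exp\bigl(-(p-\tfrac12)^2/2\bigr).
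\]
This gives $\E[\sqrt{2^m\nu(W)}\,\ee^{Q/2}]\leq1$. Hence $2^m\nu(W)\to0$
in probability, uniformly in $n$.

Finally, fix $\delta>0$. Words with $\nu(w)\leq\delta2^{-m}$ have
$\nu$-mass at most $\delta$. Symmetry gives $\E\nu(w)=2^{-m}$. By
independence, words with $\tilde\nu(w)>\delta2^{-m}$ therefore have
expected $\nu$-mass $\Prob(2^m\tilde\nu(W)>\delta)$, which tends to zero.
Every word with $\tilde\nu(w)\geq\nu(w)$ is of one of these two types.
\end{proof}

\subsection{Writing and Erasing Words}
\begin{theorem}[Errors that create evidence]
\label{thm:create}
If $\|\eta\|_*=\infty$, there is a Liouville graph of maximum degree four,
with unit conductances, that almost surely ceases to be Liouville under
a Gaussian perturbation with profile $\eta$. The same statement holds
for a deterministic perturbation.
\end{theorem}
\begin{proof}
We treat normal and uniform errors together. A realization of the
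uniform errors supplies the deterministic example.

\emph{The graph.} Take integers $n_0=0<n_1=1<n_2<\cdots$, to be chosen,
and put $W_s=\{0,1\}^{n_s}$. The vertices of stage $s\geq1$ are the pairs
$(x,z)$ of binary words, of lengths at most $n_{s-1}$ and $n_s$, in which
at least one word has full length. A forward edge appends a bit to $z$ if
$z$ is incomplete, and otherwise deletes the last bit of $x$. Identify
the final vertex $(\emptyset,z)$ of stage $s$ with the initial vertex
$(z,\emptyset)$ of stage $s+1$. The resulting undirected graph has maximum
degree four. It is divided into levels by distance from the root
$o=(\emptyset,\emptyset)$.

Flipping one fixed bit of the $s$th word, wherever it occurs, is an
automorphism $\tau$ that moves finitely many vertices. If $h$ is harmonic,
then $h\circ\tau-h$ is harmonic with finite support, so it vanishes. These
automorphisms act transitively on each level. Thus $h$ depends only on
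the level, and induction from $o$ shows that it is constant. The graph
is Liouville.

\emph{The errors.} In stage $s$, each $x\in W_{s-1}$ is the root of a
binary tree of depth $n_s$, formed by the appending edges. Let
$\Lambda_s$ be the level containing all their leaves. For $s\geq2$, give
the edges at depth $k\leq m_s<n_s$ in these trees independent errors of
scale $\theta_k=\eta_{2^{k+j}}$. Choose $j$, depending only on the earlier
stages, so that at most $2^{k+j}$ edges have been perturbed through
depth $k$. Listing the edges level by level then respects the profile.
Cauchy condensation gives $\sum_k\theta_k^2=\infty$.

Start the perturbed walk at $o$, and let $(x_s,z_s)$ be the first vertex
of $\Lambda_s$ that it visits. In the next two steps, probabilities
include the randomness of the errors.

\emph{Choosing $m_s$.} Let $\nu_x$ be the law on words of length $m_s$
given by the tree of $x$. Define a decoder $D_s:W_s\to W_{s-1}$ that reads
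only the first $m_s$ bits $w$ and returns an $x$ maximizing $\nu_x(w)$.
Given the errors and $x_s=x$, the first $m_s$ bits of $z_s$ have law
$\nu_x$. This follows by decomposing the walk at its last visit to the
root of that tree before $\Lambda_s$. Hence
\[
 \Prob(D_s(z_s)\neq x_s)\leq
 \sum_{x\neq y}\E\,\nu_x\{w:\nu_y(w)\geq\nu_x(w)\}.
\]
By Lemma~\ref{lem:distinguish}, we can choose $m_s$ to make this at most
$2^{-s}/100$ for every $n_s>m_s$.

\emph{Choosing $n_s$.} Let $C_s$ be the level at depth $m_s$ in these
trees. Its size $2^{n_{s-1}+m_s}$ is now fixed. Let $\varphi$ be the
probability of reaching $C_s$ before a distant level $L$. The forward
edges from $C_s$ are unperturbed, so comparison with the indicator of
$C_s$ bounds the energy $\sum_ec'_e(\nabla_e\varphi)^2$ between these
levels by $2|C_s|$.

Send a unit flow from $\Lambda_s$ to $L$, divided evenly among the edges
between each two consecutive levels. On either side of the level
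$\{(\emptyset,z):z\in W_t\}$, the numbers of these edges are
$2|W_t|,4|W_t|,\ldots$. Whatever the later choices, the expected energy of
the flow is therefore at most
$\sqrt\ee\sum_{t\geq s}2/|W_t|\leq7/|W_s|$. Pairing the flow with the
drops of $\varphi$ gives the uniform average of $\varphi$ on $\Lambda_s$.
By Cauchy--Schwarz, this average has expectation at most
$(14|C_s|/|W_s|)^{1/2}$.

The first-hit law on $\Lambda_s$ is uniform among the leaves below each
vertex of $C_s$. Its density with respect to the uniform law is thus at
most $|C_s|$. Letting $L$ recede, the probability of returning to $C_s$
after reaching $\Lambda_s$ is at most $(14|C_s|^3/2^{n_s})^{1/2}$. Choose
$n_s>\max(m_s,n_{s-1})$ to make this at most $2^{-s}/100$.

\emph{Recovering the first bit.} Except with probability $1/100$, there
is no decoding error and no such return at any stage $s\geq2$. Without a
return, the first $m_s$ bits of the $s$th word stay fixed until the walk
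reaches $\Lambda_{s+1}$. Thus $D_s(x_{s+1})=D_s(z_s)=x_s$, and
\[
 \chi_s:=D_2\circ\cdots\circ D_s(x_{s+1})=x_2\in\{0,1\}
 \qquad\text{for every }s\geq2.
\]
By Markov's inequality, for a set of errors of probability at least
$0.88$, this identity fails with conditional probability less than $1/12$.

The two branches from $o$ to $\Lambda_2$ have resistances $r,r'\geq1$
with $\E(r+r')\leq2+2\sqrt\ee<6$. So for a set of errors of probability at
least $1/2$, each value of $x_2$ has conditional probability at least
$1/12$. On the intersection of the two sets, the event
$\mathcal E=\{\chi_s=0\text{ for all large }s\}$ has conditional
probability strictly between zero and one.

The event $\mathcal E$ is invariant under shifts of the path, so
$v\mapsto\Prob_v(\mathcal E)$ is bounded and $c'$-harmonic. By L\'evy's
zero--one law it is not constant. Thus $c'$ fails to be Liouville with
positive probability. By Lemma~\ref{lem:alternative} this is a tail event
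of the independent errors, and its probability is one.
\end{proof}

\paragraph{Errors that decay with distance.}
The second row of the table gives a discrete counterpart of the
square-Dini condition, with bounded degree as its only assumption on
the graph.

\begin{corollary}[Square-summable decay]
Let $\omega:\{0,1,\ldots\}\to[0,1]$ be nonincreasing. Consider networks of
bounded degree with conductances bounded away from zero and infinity,
and errors of size at most $\omega(k)$ on the edges at distance $k$ from a
root. Such errors always preserve the Liouville property and its failure
if and only if $\sum_k\omega(k)^2<\infty$.
\end{corollary}
\begin{proof}
With maximum degree $D$, at most $D^{k+2}$ edges lie within distance $k$.
Listing edges by distance gives a profile with $\eta_n\leq\omega(k)$ for
$D^{k+2}<n\leq D^{k+3}$. Hence $\|\eta\|_*<\infty$ when the series
converges. When it diverges, use the construction of
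Theorem~\ref{thm:create} with $\theta_k=\omega(L_s+k)$, where $L_s$ is the
level at which stage $s$ begins.
\end{proof}

\subsubsection*{AI Use Statement}
This paper was written by an AI system.

\end{document}
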